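# The Random-Facet Simplex Algorithm on the Worst Matoušek Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek's abstract objective functions on the $n$-cube are given by invertible triangular matrices over $GF(2)$. For a random matrix and a random start vertex, the RANDOM-FACET algorithm needs $e^{\sqrt{2n}}$ pivot steps in expectation, up to a polynomial factor. Gärtner has shown that $O(n^2)$ steps suffice once two particular 3-dimensional faces are excluded, neither of which can occur in a linear program.

I ask how bad the *worst* matrix is, and what each of the two exclusions achieves by itself. Random matrices turn out not to be the worst ones. The maximum expected number of pivot steps over Matoušek's class and all start vertices lies between

$$\Omega\big(n^{-1/4}e^{\sqrt{8n/3}}\big)\quad\text{and}\quad 2n^{1/9}e^{\sqrt{8n/3}}.$$

The lower bound comes from complete tripartite graphs. The upper bound rests on a Turán-type inequality for the inverses of random principal minors.

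The two forbidden faces play very different roles. If only the first one is excluded, the worst case in the class remains $\exp((1+o(1))\sqrt{8n/3})$. If only the second one is excluded, it drops to $\exp(\Theta(n^{1/3}))$.

## 1 Introduction

This section fixes the terminology, states the questions and their answers, and relates them to earlier work. It ends with the algorithm.

**Cube orientations.** We identify the vertices of the $n$-cube with $GF(2)^n$. For a vertex $v$ and $S\subseteq[n]$, the *face* $(v,S)$ consists of the vertices that agree with $v$ outside $S$. An injective function from the vertices to an ordered set directs every edge towards its smaller value. It is an *abstract objective function* if every face has exactly one sink.

RANDOM-FACET, due to Kalai [8] and to Matoušek, Sharir and Welzl [10], follows a directed path to the sink of the cube. Gärtner [4] proved that its expected number of pivot steps is at most $f_1(n)\le e^{2\sqrt n}$, where

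$$f_\theta(n):=\sum_{\ell=1}^n\frac{\theta^\ell}{\ell!}\binom n\ell .$$

**Matoušek's functions.** Let $G$ be a digraph on the *nodes* $1,\dots,n$ in which every arc $i\to j$ satisfies $i<j$. Define a matrix $A$ over $GF(2)$ by

$$(Av)_j=v_j+\sum_{i\to j}v_i .$$

Under the lexicographic order, $v\mapsto Av$ is an abstract objective function, and the edge at $v$ in direction $j$ is outgoing exactly if $(Av)_j=1$ [4, Theorem 3.2]. These are the *Matoušek functions*. (Compared to [4], the coordinates are numbered backwards, so that $A$ is lower-triangular.) Following Weber and Gärtner [13], I call $G$ the *influence graph*.

Let $P(G,v)$ be the expected number of pivot steps of RANDOM-FACET from the start vertex $v$. Matoušek's lower bound [9], in the form of [4, Theorem 4.1], says that the average of $P(G,v)$ over all $G$ and $v$ is $f_{1/2}(n)=\Theta(n^{-1/4}e^{\sqrt{2n}})$.

**Two forbidden faces.** The orientation of a face $(v,S)$ is isomorphic to the one defined by the induced subgraph $G[S]$ [4, Lemma 3.4]. Two graphs on three nodes $i<j<k$ give orientations that violate the Holt–Klee condition [7], and so cannot come from linear programs. In the notation of [4], they are

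- $A_1$, with exactly the arcs $i\to j$ and $j\to k$;
- $A_2$, with exactly the arcs $i\to k$ and $j\to k$.

We call $G$ *$A_1$-free* or *$A_2$-free* if it has no induced copy of the respective graph. Thus $A_1$-free means transitive, and $A_2$-free means that any two in-neighbors of a node are adjacent. The proof of the main theorem of [4] shows that $P(G,v)=O(n^2)$ if $G$ has both properties. The Klee–Minty cube attains this order [5].

**The questions.** We know the average over Matoušek's class, and the maximum over the small subclass without $A_1$ and $A_2$. What is the maximum over the whole class? And which of the two exclusions makes the algorithm fast? Here are the answers.

| excluded | maximum of $P(G,v)$ | reference |
|---|---|---|
| nothing | $e^{\sqrt{8n/3}}$, up to a polynomial factor | Theorems 3.2, 4.2 |
| $A_1$ | $\exp((1+o(1))\sqrt{8n/3})$ | Theorem 5.1 |
| $A_2$ | $\exp(\Theta(n^{1/3}))$ | Theorems 6.4, 6.5 |
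| both | $\Theta(n^2)$ | [4, 5] |

**Earlier work.** Weber and Gärtner [13] proved that a Matoušek orientation comes from a P-matrix linear complementarity problem exactly if it is both $A_1$-free and $A_2$-free. Weber and Widmer [14] separated the query complexity of this subclass from that of the whole class. I know of no previous analysis of the two intermediate classes, nor of an upper bound for the whole class with a better exponent than $2\sqrt n$.

For actual linear programs with $m$ inequalities, Friedmann, Hansen and Zwick proved a lower bound of $2^{\tilde\Omega(m^{1/3})}$ for RANDOM-FACET [1, 2]. For abstract cubes, Matoušek's bound is to my knowledge still the best published one. Hansen and Zwick [6] recently gave a different algorithm that needs only $e^{\sqrt{(2+o(1))n}}$ expected queries for any abstract objective function on the cube. Matoušek's bound has the same exponent, so it does not separate their algorithm from RANDOM-FACET. Theorem 3.2 does.

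**The algorithm.** The following procedure returns the sink of $(v,S)$. The initial call has $S=[n]$.

**Algorithm 1.1**

```
RANDOM-FACET(v, S):
  IF S is empty THEN RETURN v
  choose j in S uniformly at random
  v' := RANDOM-FACET(v, S \ {j})
  IF (Av')_j = 0 THEN RETURN v'
  RETURN RANDOM-FACET(v' + e_j, S \ {j})      (pivot step)
```

Algorithm 1.8 of [4] passes $S$ instead of $S\setminus\{j\}$ to the second call. The expected number of pivot steps is the same for both versions [4, Theorem 2.4].

## 2 The Probability of a Fingerprint

Gärtner identifies a pivot step by its *fingerprint*: its own coordinate, together with the coordinates chosen by those enclosing calls that have already entered their second recursive call. In this section we compute the probability of each fingerprint for a fixed Matoušek function. Throughout, $[\cdot]$ applied to a statement denotes its indicator.

To record the start vertex $v$, we add a node $0$ with arcs $0\to j$ for all $j$ such that $(Av)_j=1$. As $A$ is invertible, every choice of these arcs corresponds to exactly one $v$. Node $0$ is not a coordinate, and it is ignored when we speak of $A_1$- or $A_2$-free graphs.

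**Definition 2.1** *For $R\subseteq[n]$ and $0\le i<j\le n$, let $b_{ij}(R)\in GF(2)$ be the parity of the number of directed paths from $i$ to $j$ whose inner nodes all lie in $R$. The* signal *of $i$ is the vector $d^i$ with $d^i_k=0$ for $k<i$, $d^i_i=1$, and $d^i_k=[k\in R]\,b_{ik}(R)$ for $k>i$.*

Sorting paths by their last arc gives

$$b_{ij}(R)=\sum_{k\to j}d^i_k=[i\to j]+\sum_{k\in R,\ k>i,\ k\to j}b_{ik}(R).\tag{1}$$

For $i\ge1$, this shows that $b_{ij}(R)$ is the entry $(j,i)$ in the inverse of the principal minor of $A$ with index set $R\cup\{i,j\}$. It depends only on the part of $R$ strictly between $i$ and $j$.

Give the coordinates independent *times* $\tau_1,\dots,\tau_n$, uniform in $[0,1]$, and put

$$R_\tau:=\{k\mid\tau_k>\tau\},\qquad p_{ij}(\tau):=\operatorname{prob}\big(b_{ij}(R_\tau)=1\big).$$

The set $R_\tau$ contains each coordinate independently with probability $1-\tau$, so $p_{ij}$ is a polynomial in $\tau$.

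**Theorem 2.2** *Below, $T$ ranges over the sequences $0=t_0<t_1<\dots<t_\ell\le n$ with $\ell\ge1$.*

*(i) $P(G,v)$ is the expected number of sequences $T$ such that*

$$\tau_{t_1}<\dots<\tau_{t_\ell}\quad\text{and}\quad b_{t_{r-1}t_r}(R_{\tau_{t_r}})=1\ \text{ for } r=1,\dots,\ell.\tag{2}$$

*(ii) We have*

$$P(G,v)=\sum_T\ \int_{0<u_1<\dots<u_\ell<1}\ \prod_{r=1}^\ell p_{t_{r-1}t_r}(u_r)\,du.\tag{3}$$

*(iii) $P(G,v)=\sum_{j=1}^nh_j(1)$, where the nonnegative functions $h_j$ on $[0,1]$ are defined by*

$$h_j(0)=0,\qquad h_j'=p_{0j}+\sum_{1\le i<j}p_{ij}h_i.\tag{4}$$

**Proof.** (i) Let every call choose the element of $S$ with the smallest time. Given this element $j$, the time order of $S\setminus\{j\}$ is uniform. Moreover, $v'$ is the sink of $(v,S\setminus\{j\})$, whatever that order is. By induction on $|S|$ and linearity of expectation, the expected number of pivot steps is unchanged. (It matters here that both recursive calls receive the same set. For the one-permutation rule on general linear programs, the analogous statement is false [3].)

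Say that a call on $(w,S)$ has *origin* $i\notin S$ if $(Aw)_k=[i\to k]$ for all $k\in S$. The initial call has origin $0$, and a first recursive call inherits the origin of its parent. A second recursive call after the choice of $j$ has origin $j$, because $Av'$ vanishes on $S\setminus\{j\}$.

Consider a call on $(w,S)$ with origin $i$, and let $w+d$ be the sink of this face. Then $d$ vanishes outside $S$, and $(Ad)_k=[i\to k]$ for $k\in S$. Comparing with (1), we find $d_k=0$ for $k<i$, and $d_k=b_{ik}(S)$ for $k\in S$ with $k>i$. If the call chooses $j$, it pivots exactly if $d_j=1$. As $S\setminus\{j\}=R_{\tau_j}$, this means that $j>i$ and $b_{ij}(R_{\tau_j})=1$.

Along every branch of the recursion, the coordinates are chosen in order of increasing time. A pivot step is therefore determined by its fingerprint, and the fingerprints that occur are exactly the sequences satisfying (2).

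(ii) Condition on the times of $t_1,\dots,t_\ell$. The $\ell$ parities in (2) then depend on the times in disjoint intervals of nodes, so they are independent.

(iii) Let $h_j(\tau)$ be the part of (3) with $t_\ell=j$ and $u_\ell<\tau$, and differentiate. □

## 3 Three Colors

In a random influence graph, each parity in (2) is a fair coin, and this gives $f_{1/2}(n)$. Here we construct graphs for which the coin shows $1$ with probability $2/3$.

A *color* is one of the three nonzero vectors of $GF(2)^2$. The bilinear form $\langle c,c'\rangle:=\det(c,c')$ has value $1$ on two colors exactly if they differ. Given colors $c_0,\dots,c_n$, the *tripartite instance* has an arc $i\to j$ whenever $i<j$ and $c_i\neq c_j$.

**Lemma 3.1** *In a tripartite instance, fix $R$ and $i$, and put $\sigma_j:=\sum_{k<j}d^i_kc_k$ for $j>i$. Then $\sigma_j$ is a color, it is determined by $R$ and $c_0,\dots,c_{j-1}$, and $b_{ij}(R)=\langle\sigma_j,c_j\rangle$.*

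**Proof.** The last statement is (1). Hence $\sigma_{i+1}=c_i$ and

$$\sigma_{j+1}=\sigma_j+[j\in R]\,\langle\sigma_j,c_j\rangle\,c_j .$$

So $c_j$ is only added to a color different from $c_j$, and the result is the third color. □

**Theorem 3.2** *The average of $P(G,v)$ over all colorings $c_0,\dots,c_n$ equals $f_{2/3}(n)$. In particular, some tripartite instance satisfies*

$$P(G,v)\ge f_{2/3}(n)=\Omega\big(n^{-1/4}e^{\sqrt{8n/3}}\big).$$

**Proof.** Fix one of the $\binom n\ell$ sequences of length $\ell$. Its times increase with probability $1/\ell!$. Now fix all times and reveal independent uniform colors from left to right. When $c_{t_r}$ is about to be revealed, the first $r-1$ parities in (2) are known. By Lemma 3.1, the next one equals $1$ for exactly two of the three values of $c_{t_r}$. Thus (2) has probability $(2/3)^\ell/\ell!$. The estimate of $f_{2/3}$ is in the appendix. □

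## 4 The Upper Bound

This section shows that no Matoušek function is much worse than the tripartite ones.

Gärtner's quadratic bound uses that inverse matrices are sparse when $A_1$ and $A_2$ are excluded. In general, an inverse can be a full triangle, as it is when $G$ is a path. The inverse of a *random* minor, however, cannot have expected density much above $2/3$ in its triangle. We need this with weights. The statement resembles the Motzkin–Straus inequality for graphs without a 4-clique [11], although the proof is different.

**Lemma 4.1** *Let $G$ be any influence graph, $0<\tau<1$ and $\kappa:=\min(\tau,1-\tau)$. For all real $x_1,\dots,x_n\ge0$,*

$$\sum_{1\le i<j\le n}\Big(p_{ij}(\tau)-\frac23\Big)x_ix_j\le\frac1{9\kappa}\sum_{j=1}^nx_j^2 .$$

The source of the $2/3$ is that three bits with sum zero cannot all equal one. To exploit this, we insert the nodes one by one and keep track of the largest excess over $2/3$ that any possible in-neighborhood of the next node could achieve.

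**Proof.** Let $R=R_\tau$. Write $d^i(U):=\sum_{k\in U}d^i_k\in GF(2)$ and $N_j:=\{k\in[n]\mid k\to j\}$. For $U\subseteq[j]$, define

$$\xi_j(U):=\sum_{i=1}^jx_i\Big(\operatorname{prob}\big(d^i(U)=1\big)-\frac23\Big),\qquad \eta_j:=\max\Big(0,\ \max_{U\subseteq[j]}\xi_j(U)\Big).$$

By (1), the left-hand side of the lemma is $\sum_jx_j\xi_{j-1}(N_j)$. Since $\eta_0=0$, it suffices to prove for every $j$ that

$$\Delta:=x_j\xi_{j-1}(N_j)+\frac32\big(\eta_j^2-\eta_{j-1}^2\big)\le\frac{x_j^2}{9\kappa}.\tag{5}$$

Abbreviate $x=x_j$, $\eta=\eta_{j-1}$ and $\xi=\xi_{j-1}(N_j)$, and put $y:=\max(0,2\eta+\xi)$. From $\xi\le\eta$ we get $y\le3\eta$.

Let $U\subseteq[j-1]$. The event $j\in R$ is independent of the signal entries with index below $j$. Therefore

$$\begin{aligned}\xi_j(U)&=\xi_{j-1}(U)-\tfrac23x,\\ \xi_j(U\cup\{j\})&=\tau\,\xi_{j-1}(U)+(1-\tau)\,\xi_{j-1}(U\triangle N_j)+\tfrac13x .\end{aligned}$$

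The bits $d^i(U)$, $d^i(U\triangle N_j)$ and $d^i(N_j)$ have sum zero, so at most two of them equal one. It follows that

$$\xi_{j-1}(U)+\xi_{j-1}(U\triangle N_j)+\xi\le0 .$$

The two nonnegative numbers $\eta-\xi_{j-1}(U)$ and $\eta-\xi_{j-1}(U\triangle N_j)$ thus add up to at least $y$. We conclude that

$$\eta_j\le\max\big(0,\ \eta-\tfrac23x,\ \eta+\tfrac13x-\kappa y\big).$$

*Case 1: $\eta_j=0$.* Then $\Delta\le x\eta-\frac32\eta^2\le x^2/6\le x^2/(9\kappa)$.

*Case 2: $0<\eta_j\le\eta-\frac23x$.* Then $\Delta\le x\eta-2x\eta+\frac23x^2\le0$.

*Case 3: $0<\eta_j\le\eta+\frac13x-\kappa y$.* We use $\xi\le y-2\eta$, and then $\eta\ge y/3$, to obtain

$$\begin{aligned}\Delta&\le xy-\eta\,(x+3\kappa y)+\tfrac32\big(\tfrac13x-\kappa y\big)^2\\ &\le\big(1-\tfrac32\kappa\big)\big(\tfrac23xy-\kappa y^2\big)+\frac{x^2}6\ \le\ \big(1-\tfrac32\kappa\big)\frac{x^2}{9\kappa}+\frac{x^2}6\ =\ \frac{x^2}{9\kappa}.\end{aligned}$$

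This proves (5). □

**Theorem 4.2** *For every Matoušek function on the $n$-cube and every start vertex,*

$$P(G,v)\le2n^{1/9}e^{\sqrt{8n/3}} .$$

**Proof.** Let $s:=\sqrt{2/(3n)}$, $\rho:=1/(1+s)$ and $z_j(\tau):=\rho^jh_j(\tau)$. We bound the growth of the Euclidean norm $\|z\|$.

Fix $\tau\in(0,1)$. Split $[n]$ into intervals by cutting between any two consecutive numbers independently with probability $1-\rho$. Then $i<j$ stay together with probability $\rho^{j-i}$. For each interval, apply Lemma 4.1 to the vector that equals $z$ there and vanishes elsewhere. Summing and taking expectations gives

$$\sum_{i<j}p_{ij}\rho^{j-i}z_iz_j\le\frac23\sum_{i<j}\rho^{j-i}z_iz_j+\frac{\|z\|^2}{9\kappa}.$$

By Cauchy–Schwarz, $\sum_{i<j}\rho^{j-i}z_iz_j\le\sum_{d\ge1}\rho^d\|z\|^2=\|z\|^2/s$. Using the trivial bound $p_{ij}\le1$ when it is better, we get

$$\sum_{i<j}p_{ij}\rho^{j-i}z_iz_j\le\lambda(\tau)\|z\|^2,\qquad\lambda(\tau):=\frac2{3s}+\min\Big(\frac1{3s},\frac1{9\kappa}\Big).$$

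Put $\beta:=\|(\rho,\rho^2,\dots,\rho^n)\|$, so that $\beta^2\le1/(2s)$. Equation (4) yields $\sum_jz_jz_j'\le\beta\|z\|+\lambda\|z\|^2$. Hence, wherever $z\ne0$,

$$\|z\|'\le\beta+\lambda\|z\|\le\lambda\big(\|z\|+\tfrac32s\beta\big).$$

We have $z(0)=0$ and $\int_0^1\lambda=\frac2{3s}+\frac29\ln\frac{3e}{2s}$, so

$$\|z(1)\|\le\frac32s\beta\,e^{2/(3s)}\Big(\frac{3e}{2s}\Big)^{2/9}.$$

Another application of Cauchy–Schwarz gives

$$P(G,v)=\sum_j\rho^{-j}z_j(1)\le\rho^{-(n+1)}\beta\,\|z(1)\|\le\frac34(1+s)\Big(\frac{3e}{2s}\Big)^{2/9}e^{sn+2/(3s)} .$$

The exponent equals $\sqrt{8n/3}$. The factor in front is below $2n^{1/9}$, because $1+s<1.82$ and $3e/(2s)<5\sqrt n$. □

## 5 Matoušek Orientations without $A_1$

A typical tripartite instance is full of copies of $A_1$. We now show that they can be avoided at almost no cost. The idea is to start with a transitive graph and cancel unwanted arcs modulo 2 by adding detours. To keep the number of detours small, we group the nodes into blocks of equal color.

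**Theorem 5.1** *The maximum of $P(G,v)$ over all $A_1$-free influence graphs on $n$ nodes and all start vertices is $\exp((1+o(1))\sqrt{8n/3})$.*

**Proof.** By Theorem 4.2, only the lower bound needs a proof. Fix $\varepsilon\in(0,1)$, let $n$ be large, and put

$$k:=\lfloor n^{2/3}\rfloor,\quad m:=\lfloor(1-\varepsilon)n/k\rfloor,\quad D:=\lceil n^{1/4}\rceil,\quad\Lambda:=\lceil\ln^2n\rceil .$$

Take *blocks* $B_1,\dots,B_k$ of $m$ nodes each, and let $B_0=\{0\}$. For every pair $0\le I<J\le k$ with $J-I\le D$, take a *bridge* $Z_{IJ}$ of $\Lambda$ nodes. The bridges have at most $kD\Lambda=o(n)$ nodes together. Some of them will be declared *active*. The nodes of the others stay isolated, as do any further nodes needed to reach a total of $n$.

Assign to each node of $B_I$ the point $I$ on the real line, and to each node of an active bridge $Z_{IJ}$ the open interval $(I,J)$. Draw an arc from one node to another if the set assigned to the first lies entirely to the left of the set assigned to the second. In addition, put a transitive tournament on each active bridge. The resulting graph is acyclic and transitive, and we number its nodes in a topological order.

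Let $e_{IJ}$ be the parity of the number of families of active bridges whose intervals are pairwise disjoint and contained in $(I,J)$. The empty family counts. Activating $Z_{IJ}$ flips $e_{IJ}$ and affects no other $e_{I'J'}$ with $J'-I'\le J-I$. Choose independent uniform colors $c_0,\dots,c_k$. Going through the bridges by increasing length, we can decide which to activate so that

$$e_{IJ}=[c_I\ne c_J]\quad\text{whenever }0<J-I\le D.\tag{6}$$

Let $G'$ be the tripartite instance on the block nodes in which all of $B_I$ has color $c_I$.

*Claim.* Suppose that $R$ meets every bridge. If $i\in B_I$, $j\in B_J$ and $0<J-I\le D$, then $b_{ij}(R)$ has the same value in $G$ and in $G'$.

*Proof of the claim.* Consider first the paths from $i$ to $j$ whose inner nodes are all bridge nodes in $R$. Such a path is specified by a family as counted by $e_{IJ}$, together with a nonempty subset of $Z\cap R$ for each bridge $Z$ of the family. A nonempty set has an odd number of nonempty subsets, so the number of these paths has parity $e_{IJ}$. Now split an arbitrary path at its block nodes and apply (6) to the pieces. This proves the claim.

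Let $\mathcal E$ be the event that every bridge has a node with time above $1-\varepsilon$. It is independent of the colors and of the times of the block nodes. Its probability is at least $1-kD(1-\varepsilon)^\Lambda\ge1/2$.

Put $\theta:=\frac23(1-\varepsilon)$ and $\ell:=\lfloor\sqrt{\theta km}\rfloor$. Consider a sequence with $t_r\in B_{I_r}$, where $0=I_0<I_1<\dots<I_\ell$ and all gaps $I_r-I_{r-1}$ are at most $D$. Its times increase and stay below $1-\varepsilon$ with probability $(1-\varepsilon)^\ell/\ell!$.

Fix times for which this event and $\mathcal E$ hold. By the claim, the parities in (2) can be evaluated in $G'$. By Lemma 3.1, the $r$-th parity is $\langle\sigma,c_{I_r}\rangle$, where $\sigma$ may be taken at the first node of $B_{I_r}$, since only multiples of $c_{I_r}$ are added within that block. This $\sigma$ is a color determined by the colors of earlier blocks. As in Theorem 3.2, all $\ell$ parities equal one with probability $(2/3)^\ell$. Altogether, (2) has probability at least $\theta^\ell/(2\,\ell!)$.

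A uniform $\ell$-subset of $[k]$ misses some run of $D$ consecutive numbers with probability at most $ke^{-D\ell/k}=o(1)$. So there are at least $\frac12\binom k\ell m^\ell$ sequences of the above form. Using $\binom k\ell\ge(k-\ell)^\ell/\ell!$ and Stirling's formula, we find that the average of $P(G,v)$ over the colors is at least

$$\frac14\Big(1-\frac\ell k\Big)^\ell\frac{(\theta km)^\ell}{\ell!^2}=\exp\big(2\sqrt{\theta km}-O(n^{1/3})\big)=\exp\big((1-\varepsilon-o(1))\sqrt{8n/3}\big).$$

Since $\varepsilon$ was arbitrary, the theorem follows. □

## 6 Matoušek Orientations without $A_2$

Excluding $A_2$ changes the order of the exponent. We first reduce to a simple kind of graph, and then describe its path parities by two coalescing walks.

Call $G$ a *jump graph* if there are integers $J(k)>k$ such that, for all $k,l\in[n]$,

$$k\to l\iff k<l<J(k).\tag{7}$$

Jump graphs are $A_2$-free, because $i<j<k$ and $i\to k$ imply $i\to j$.

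**Lemma 6.1** *Let $G$ be $A_2$-free, and let $V_j\subseteq[n]$ be the set of nodes from which $j$ can be reached, including $j$. Then $G[V_j]$, renumbered in increasing order, is a jump graph.*

**Proof.** Let the nodes be $1,\dots,m$. Every node except $m$ has an out-neighbor. We show for $k=m,m-1,\dots,2$ that $i\to k$ and $i<k-1$ imply $i\to k-1$, which gives (7). Assume this holds for all larger $k$. Node $k-1$ has an out-neighbor $k'\ge k$, and repeated use of the assumption gives $k-1\to k$. Thus $i$ and $k-1$ are both in-neighbors of $k$, so they are adjacent. □

Given a jump graph and a set $R$, let a walk on the integers move from $k$ to $J(k)$ if $k\in R$, and to $k+1$ otherwise. Write $W(x)$ for the set of positions visited from the start $x$, and put

$$X_i:=W(i+1),\qquad Y_i:=W(J(i)).$$

**Lemma 6.2** *For $1\le i<j\le n$, we have $b_{ij}(R)=1$ if and only if $j\in X_i\triangle Y_i$. The same holds for $i=0$ if the arcs of node $0$ also have the form (7).*

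**Proof.** A walk either starts beyond $j$, or visits $j$, or jumps over $j$ exactly once. In formulas,

$$1=[j<x]+[j\in W(x)]+\sum_{k\in R,\ k\to j}[k\in W(x)].$$

Add these equations modulo 2 for $x=i+1$ and $x=J(i)$. Since $[j<J(i)]=[i\to j]$, the bits $[j\in X_i\triangle Y_i]$ satisfy the recursion (1). □

Here is the idea of the upper bound. A node is useful in a long fingerprint only if walks are likely to visit it, and if the two walks starting from it stay apart for a long time. But two independent walks can separate for good only once. This bounds the sum of the *squared* visiting probabilities of useful nodes by a constant, so a walk meets only about $\sqrt d$ of them in a stretch of length $d$. For fingerprints of length $\ell$, this suggests a total of about $(n/\ell)^{\ell/2}/\ell!$, which peaks at $\ell=\Theta(n^{1/3})$.

For the proof, assume without loss of generality that $J(k)\le n+1$ for all $k\in[n]$. Then $X_i$ and $Y_i$ contain all positions beyond $n$. Fix $\delta\in(0,1)$, let $\rho:=1-\delta$ and $R=R_\tau$, and define for $i\in[n]$

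$$L_i:=\min(X_i\cap Y_i)-i\ge1,\qquad\nu_i(\tau):=E\big(1-\rho^{L_i}\big).$$

The function $\nu_i$ is a polynomial with values in $[\delta,1]$ on $[0,1]$. Summing a geometric series gives

$$\sum_{d\ge1}\rho^{d-1}\operatorname{prob}(L_i\ge d)=\nu_i/\delta.\tag{8}$$

**Lemma 6.3** *Let $0<\tau<1$ and $\omega:=\tau(1-\tau)$. For every node $i\in[n]$ of a jump graph,*

$$\text{(i)}\ \ \sum_{j=i+1}^np_{ij}\,\rho^{j-i}\sqrt{\nu_j}\le\frac{2\sqrt{\nu_i}}{\sqrt{\omega\delta}},\qquad\qquad\text{(ii)}\ \ |\nu_i'|\le\frac{\nu_i}{\sqrt{\omega\delta}} .$$

**Proof.** (i) For $i<j\le n$, put

$$a_j:=\operatorname{prob}(i+L_i\ge j),\qquad u_j:=p_{ij}^2\rho^{j-i}\nu_j,\qquad U_j:=u_j+\dots+u_n .$$

*Claim.* $U_k\le2a_k^2/\omega$ for $i<k\le n$.

*Proof of the claim.* Let $\mathcal C$ be the event $i+L_i\ge k$. It is determined by the part of $R$ below $k$. By Lemma 6.2, it holds whenever $b_{ij}(R)=1$ for some $j\ge k$. So we may assume $a_k>0$, and for $j\ge k$ we have

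$$p_{ij}\le a_k(q_j+\tilde q_j),\qquad q_j:=\operatorname{prob}(j\in X_i\mid\mathcal C),\quad\tilde q_j:=\operatorname{prob}(j\in Y_i\mid\mathcal C).$$

Take two independent copies of $R$, both conditioned on $\mathcal C$. Let $m_1<m_2<\cdots$ be the positions $\ge k$ that the two copies of $X_i$ have in common. Then

$$\sum_{t\ge1}\rho^{m_t-i}\big(1-\rho^{m_{t+1}-m_t}\big)=\rho^{m_1-i}\le1.\tag{9}$$

A position $j\in\{k,\dots,n\}$ is common with probability $q_j^2$, and this event depends only on positions below $j$. Independently, with probability $2\omega$, exactly one copy of $R$ contains $j$. In that case the two walks continue from $j+1$ and $J(j)$.

Until they meet again, the walks visit disjoint sets of positions. It therefore makes no difference whether they consult one random set or two independent ones, and the distance from $j$ to the next common position is distributed like $L_j$. Taking expectations in (9) gives

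$$2\omega\sum_{j=k}^nq_j^2\rho^{j-i}\nu_j\le1 .$$

The same holds for $\tilde q_j$, and the claim follows from $p_{ij}^2\le2a_k^2(q_j^2+\tilde q_j^2)$.

In the following sums, we omit the indices with $u_j=0$. Set $U_{n+1}=0$. The claim and the inequality $u_j/\sqrt{U_j}\le2(\sqrt{U_j}-\sqrt{U_{j+1}})$ yield

$$\sum_j\frac{u_j}{a_j}\le\sqrt{\frac2\omega}\sum_j\frac{u_j}{\sqrt{U_j}}\le2\sqrt{\frac{2U_{i+1}}\omega}\le\frac4\omega .$$

By Cauchy–Schwarz and (8),

$$\sum_jp_{ij}\rho^{j-i}\sqrt{\nu_j}\le\Big(\sum_ja_j\rho^{j-i}\Big)^{1/2}\Big(\sum_j\frac{u_j}{a_j}\Big)^{1/2}\le\sqrt{\frac{\nu_i}\delta}\cdot\frac2{\sqrt\omega}.$$

(ii) We use the argument behind the O'Donnell–Servedio inequality for decision trees [12]. Let $H$ be a positive integer variable, independent of $R$, with $\operatorname{prob}(H\ge d)=\rho^{d-1}$. Put $F:=[L_i\ge H]$ and $Q:=\min(L_i,H)$. Then $E(F)=\nu_i$, and $E(Q)=\nu_i/\delta$ by (8). With $\zeta_d:=[i+d\notin R]-\tau$, differentiating the product measure gives

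$$\omega\,\nu_i'=\sum_{d=1}^{n-i}E(F\zeta_d).$$

The variable $H$ and the part of $R$ below $i+d$ determine whether $Q\ge d$. If $Q<d$, they also determine $F$. Hence $\omega\nu_i'=E(FM)$, where $M:=\sum_{d=1}^{n-i}\zeta_d[Q\ge d]$. The terms of $M$ are orthogonal, so $E(M^2)\le\omega E(Q)$. Cauchy–Schwarz now gives $\omega|\nu_i'|\le\sqrt{\nu_i\cdot\omega\nu_i/\delta}$. □

**Theorem 6.4** *For every $A_2$-free influence graph on $n$ nodes and every start vertex, $P(G,v)\le\exp(O(n^{1/3}))$.*

**Proof.** A sequence that contributes to $h_j(1)$ in (3) lies in $V_j\cup\{0\}$, and so do all paths between its members. Thus $h_j(1)$ does not change when we restrict $G$ to $V_j$ and keep the arcs from $0$. By Lemma 6.1, we may therefore assume that $G$ is a jump graph, at the cost of a factor $n$. Appending isolated nodes, we may also assume that it has exactly $n\ge2$ nodes.

Consider $\Phi(\tau):=\sum_{j=1}^n\rho^j\sqrt{\nu_j(\tau)}\,h_j(\tau)$. By (4) and Lemma 6.3,

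$$\Phi'\le\sum_j\rho^j+\sum_i\rho^ih_i\Big(\sum_{j>i}p_{ij}\rho^{j-i}\sqrt{\nu_j}+\frac{|\nu_i'|}{2\sqrt{\nu_i}}\Big)\le\frac1\delta+\frac5{2\sqrt{\omega\delta}}\,\Phi .$$

We have $\Phi(0)=0$ and $\int_0^1\omega^{-1/2}d\tau=\pi$, so $\Phi(1)\le\delta^{-1}\exp(5\pi/(2\sqrt\delta))$. As $\nu_j\ge\delta$,

$$P(G,v)\le(1-\delta)^{-n}\,\delta^{-3/2}\exp\Big(\frac{5\pi}{2\sqrt\delta}\Big).$$

Choose $\delta=n^{-2/3}$. □

Random jumps show that the exponent $1/3$ is the right one.

**Theorem 6.5** *There are $A_2$-free influence graphs on $n$ nodes and start vertices with $P(G,v)\ge\exp(\Omega(n^{1/3}))$.*

**Proof.** Let $K:=4\lceil n^{1/3}\rceil$, with $n$ so large that $K^2\le n$. For $k=0,\dots,n$, choose $J(k)-k$ independently and uniformly from $[K]$. Define $G$ and the arcs of node $0$ by (7).

The function $p_{ij}$ depends only on $J(i),\dots,J(j-1)$. Hence the factors in (3) are independent, and the mean of $p_{ij}(\tau)$ is a function $\bar p_{j-i}(\tau)$ of the distance. We claim that

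$$\sum_{d=1}^{K^2}\bar p_d(\tau)\ge K/8\quad\text{for all }\tau.\tag{10}$$

Place two tokens at $1$ and $J(0)$. As long as they differ, advance the rear one by a step of its walk. The moves start at strictly increasing positions of $X_0\triangle Y_0$, and the first $K$ of these positions are at most $K^2$. So each of the first $K$ moves uses fresh randomness. It changes the distance $g$ between the tokens to $g-1$ with probability $\tau$, and otherwise to $|g-U|$, with $U$ uniform in $[K]$.

Let $\gamma_t(a)$ be the probability that at least $t$ moves are made and the distance after $t$ moves is $a\ge0$. Then $\gamma_0(a)\le1/K$, and for $t<K$,

$$\gamma_{t+1}(a)\le\tau\,\gamma_t(a+1)+(1-\tau)\frac2K .$$

By induction, $\gamma_t(a)\le2/K$. The probability of fewer than $K/4$ moves is therefore $\sum_{t<K/4}\gamma_t(0)\le1/2$. With Lemma 6.2, this proves (10).

Let $\ell:=\lfloor n/K^2\rfloor\le K/64$. In (3), keep only the sequences of length $\ell$ with all gaps at most $K^2$. The gaps can be chosen freely, so (10) shows that the mean of $P(G,v)$ is at least

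$$\frac{(K/8)^\ell}{\ell!}\ge\Big(\frac K{8\ell}\Big)^\ell\ge8^\ell=\exp(\Omega(n^{1/3})).\qquad\square$$

## 7 Discussion

The known bounds placed the coefficient of $\sqrt n$ in the worst-case exponent for Matoušek's class between $\sqrt2$ and $2$. Its true value is $\sqrt{8/3}\approx1.633$. A family of orientations that comes close to the general bound $e^{2\sqrt n}$ must therefore lie outside this class.

The quadratic bound of [4] needs both of its forbidden faces. Excluding $A_1$ alone does not even change the coefficient $\sqrt{8/3}$. Excluding $A_2$ alone forces every signal to behave like a pair of coalescing walks, which lowers the exponent to order $n^{1/3}$ but leaves the running time superpolynomial. For large $n$, the hard instances of this paper necessarily contain one of the two faces, so they give no lower bounds for actual linear programs.

Two quantitative questions remain open. One is the correct polynomial factor between $n^{-1/4}$ and $n^{1/9}$ for the whole class. The other is the constant in front of $n^{1/3}$ for $A_2$-free graphs. More broadly, Theorem 2.2 applies to every class of influence graphs, and one may ask which growth rates arise from finitely many excluded faces. For example, is there such a class whose worst case is superpolynomial but $\exp(o(n^{1/3}))$?

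## Appendix

We show that $f_\theta(n)=\Omega(n^{-1/4}e^{2\sqrt{\theta n}})$ for fixed $\theta>0$. Let $y:=\sqrt{\theta n}$, and consider the $\Theta(n^{1/4})$ integers $\ell$ with $|\ell-y|\le\sqrt y$. For these, $\ell^2=O(n)$, so

$$\binom n\ell\ge\Big(1-\frac\ell n\Big)^\ell\frac{n^\ell}{\ell!}=\Omega\Big(\frac{n^\ell}{\ell!}\Big).$$

Stirling's formula gives $y^\ell/\ell!=\Omega(e^y/\sqrt y)$ in the same range. Each such $\ell$ therefore contributes $\Omega((y^\ell/\ell!)^2)=\Omega(e^{2y}/\sqrt n)$ to $f_\theta(n)$, and the estimate follows.
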